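\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\be}{\bm{e}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\ai}{\alpha_{\mathsf{in}}}
\newcommand{\ao}{\alpha_{\mathsf{out}}}
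\newcommand{\KI}{K_{\mathsf{in}}}
\newcommand{\KO}{K_{\mathsf{out}}}
\newcommand{\WI}{\bW_{\mathsf{in}}}
\newcommand{\WO}{\bW_{\mathsf{out}}}
\newcommand{\xout}{\bx^{\mathsf{output}}}

\title{A Short Convergence Proof for DESTRESS in\\ Decentralized Nonconvex Finite-Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DESTRESS, due to Li, Li and Chi, minimizes a nonconvex finite sum over a network with the same order of gradient evaluations as the best centralized methods. Its convergence theorem was derived from two nested systems of matrix recursions. We give a self-contained proof of under two pages that needs no matrix recursion and no Lyapunov function. Every error is measured in a root-mean-square norm over the whole run and compared with the total movement of the iterates. The argument halves the constant in the bound and allows a larger step size. It also shows that the original statement needs one correction. When a mini-batch of size $b$ is activated by a single coin of bias $p$ and $b(1-p)>1$, the statement can fail even for a quadratic loss, and we supply the missing step-size condition. The published complexity bounds are unaffected.
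\end{abstract}

\section{Introduction}

When training data are spread over many devices and no server connects them, a model has to be fitted by exchanges between neighbors. A standard formulation has $n$ agents, where agent $i$ holds a set $\mathcal M_i$ of $m$ samples, and asks them to solve
\[
\underset{\bx\in\R^d}{\text{minimize}}\quad f(\bx):=\frac1n\sum_{i=1}^n f_i(\bx),
\qquad f_i(\bx):=\frac1m\sum_{\bz\in\mathcal M_i}\ell(\bx;\bz).
\]
The loss $\ell$ is $L$-smooth and may be nonconvex, so the target is a point $\bx$ with $\E\|\nabla f(\bx)\|_2^2\le\epsilon$. Cost is counted in communication rounds and in sample gradients, also called incremental first-order oracle (IFO) calls.

Li, Li and Chi \cite{LLC} introduced DESTRESS for this problem and showed that $O(m+(m/n)^{1/2}L/\epsilon)$ IFO calls per agent suffice on every connected network. Their main theorem states that, under condition \eqref{eq:cond} below, $T$ outer loops of $S$ steps with step size $\eta$ give
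\begin{equation}\label{eq:orig}
\E\|\nabla f(\xout)\|_2^2<\frac{4\Delta}{\eta TS},
\qquad \Delta:=\E f(\ol\bx^{(0)})-\inf f .
\end{equation}
Most of their proof goes into the disagreement among the agents. It affects the iterates and two gradient trackers, and these three errors feed one another on two time scales.

\subsection{Our contributions}

We give a short proof of this theorem. Let $D^2$ be the mean squared movement of the iterates, summed over the whole run. Then $D$ bounds the disagreement of the outer tracker, hence that of the inner tracker, hence that of the iterates. Each link follows from the triangle inequality, and the step-size condition makes the last bound at most $D/10$. The sampling noise is also bounded through $D$, by the usual martingale argument. The network average therefore performs gradient descent with a relative error of at most $3/20$ over the run, and the rate follows.

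\begin{itemize}
\item \textbf{The guarantee.} Theorem~\ref{thm:main} proves \eqref{eq:orig} with $2$ in place of $4$. It covers all the mixing matrices and mixing schedules of \cite{LLC}, and it uses no lemma from that paper or any other.
\item \textbf{A correction.} One step in \cite{LLC} treats the terms of a mini-batch as uncorrelated, although they share an activation coin. The resulting variance bound is valid if each sample has its own coin, or if $b(1-p)\le1$. In both cases we prove the theorem under its original hypotheses. The second case contains all the parameter choices in the corollary and the experiments of \cite{LLC}. In the remaining case the original statement is false (Proposition~\ref{prop:lower}), and we prove it under one more step-size condition.
\end{itemize}

\paragraph{Comparisons with existing analyses.}
Table~\ref{tab:compare} compares the two proofs. The original one \cite[Appendices B, D and E]{LLC} builds a $2\times2$ recursion for the inner loop and substitutes its solution into a second recursion for the outer loop. For each of them it locates the eigenvalues and estimates a Neumann series. We know of no other proof of the theorem.

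The closest simplification is the analysis of DEAREST by Luo and Ye \cite{LY}, which uses a four-term Lyapunov function. It concerns a different, single-loop algorithm, and it takes enough gossip rounds to bring the mixing rate below a small absolute constant. The proof here keeps the double loop, allows mixing rates arbitrarily close to one, and has no weights to tune.

\begin{table}[t]
\centering
\begin{tabular}{c||c|c}
\toprule
 & Li, Li and Chi \cite{LLC} & This paper\\
\midrule
Consensus analysis & two nested $2\times2$ systems & three scalar inequalities\\
Spectral estimates & two & none\\
Network factor in the step size & $(1-\ai)^3(1-\ao)$ & $(1-\ai)^2(1-\ao)$\\
Requirement on inner mixing & $\ai\le p$ & $\ai^2\le p$\\
Constant in the bound & $4$ & $2$\\
\bottomrule
\end{tabular}
\caption{The two analyses of DESTRESS. Here $\ai$ and $\ao$ are the mixing rates of the inner and outer loops, and $p$ is the activation probability.}
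\label{tab:compare}
\end{table}

\subsection{Additional related works}

The tools below are known. What we add is a way of combining them that avoids analyzing the two loops separately.

\paragraph{Stochastic recursive gradients.}
The estimator and the martingale bound on its error come from SARAH \cite{SARAH} and SPIDER \cite{SPIDER}. Charging errors to the movement of the iterates is also central to the short analyses of PAGE \cite{PAGE,Li} and DEAREST \cite{LY}. In the server/client setting, Tyurin and Richt\'arik \cite[Appendix C]{TR} observed that under partial participation a larger batch eventually stops reducing the variance. The same effect is behind our correction.

\paragraph{Gradient tracking.}
Tracking is based on dynamic average consensus \cite{ZM}. Xu, Zhu, Soh and Xie \cite{XZSX} analyzed it by bounding the energy of entire error sequences. Nedi\'c, Olshevsky and Shi \cite{NOS} arranged bounds on sequences in a cycle and closed it with the small-gain theorem. Both works treat deterministic convex problems, and our Lemma~\ref{lem:consensus} is an argument of the same kind. Other nonconvex methods that combine tracking with recursive gradients include D-GET \cite{DGET}, GT-SARAH \cite{XKK} and GT-PAGE \cite{GTPAGE}. A step size quadratic in the spectral gap already appears in \cite{XKK}.

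\subsection{Paper organization and notation}

Section~\ref{sec:prelim} recalls the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. The complete proof of the main theorem consists of Appendices~\ref{app:thm}, \ref{app:consensus} and~\ref{app:noise}. Vectors and matrices are bold, $\|\cdot\|_2$ is the Euclidean norm, $\|\cdot\|_{\mathsf{op}}$ is the induced matrix norm, and $\bm1$ is the vector of $n$ ones.

\section{Preliminaries and Algorithm}\label{sec:prelim}

\subsection{Preliminaries}

\paragraph{Stacked vectors.}
A stacked vector $\by=(\by_1,\dots,\by_n)$ has one block in $\R^d$ for each agent. We identify a vector in $\R^d$ with the stack of its $n$ copies. For a random stacked vector, define its average, its disagreement and its root-mean-square norm by
\[
\ol\by:=\frac1n\sum_{i=1}^n\by_i,\qquad
\wt\by:=\by-\ol\by,\qquad
\|\by\|:=\Big(\frac1n\sum_{i=1}^n\E\|\by_i\|_2^2\Big)^{1/2}.
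\]
Note that $\|\cdot\|$ includes the expectation. The maps $\by\mapsto\ol\by$ and $\by\mapsto\wt\by$ are orthogonal projections, so neither increases this norm. We write $\nabla F(\by):=(\nabla f_i(\by_i))_{i=1}^n$ and $\nabla f(\by):=(\nabla f(\by_i))_{i=1}^n$.

\paragraph{Mixing.}
One round of communication replaces $\by$ by the stack $\bW\by$ with blocks $\sum_j w_{ij}\by_j$.

\begin{definition}[Mixing matrix and mixing rate]
A mixing matrix $\bW=[w_{ij}]\in\R^{n\times n}$ has all row and column sums equal to one, and $w_{ij}=0$ whenever $i\ne j$ are not neighbors. Its mixing rate is $\alpha:=\|\bW-\frac1n\bm1\bm1^\top\|_{\mathsf{op}}$.
\end{definition}

As in \cite{LLC}, we take $\alpha<1$, and $\bW$ need not be symmetric or nonnegative. Set $\WI:=\bW^{\KI}$, $\WO:=\bW^{\KO}$, $\ai:=\alpha^{\KI}$ and $\ao:=\alpha^{\KO}$. A round preserves $\ol\by$ and multiplies $\wt\by$ by $\bW-\frac1n\bm1\bm1^\top$. Hence
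\begin{equation}\label{eq:mix}
\ol{\WI\by}=\ol{\WO\by}=\ol\by,\qquad
\|\WI\by-\ol\by\|\le\ai\|\wt\by\|,\qquad
\|\WO\by-\ol\by\|\le\ao\|\wt\by\|.
\end{equation}
We use nothing else about the network.

\subsection{The DESTRESS Algorithm}

Algorithm~\ref{alg} restates the method of \cite{LLC}. Mini-batches may be drawn with or without replacement. Different mini-batches and coins are independent of each other and of the initial point.

\begin{algorithm}[ht]
\caption{DESTRESS \cite{LLC}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\ol\bx^{(0)}\in\R^d$, $\eta>0$, $p\in(0,1]$, and positive integers $b,T,S,\KI,\KO$.
\STATE \textbf{initialization:} $\bu^{(0),S}=\bx^{(0)}=\ol\bx^{(0)}$ and $\bs^{(0)}=\nabla f(\ol\bx^{(0)})$ at every agent.
\FOR{$t=1,\dots,T$}
\STATE $\bu^{(t),0}=\bx^{(t)}=\bu^{(t-1),S}$.
\STATE $\bv^{(t),0}=\bs^{(t)}=\WO\big(\bs^{(t-1)}+\nabla F(\bx^{(t)})-\nabla F(\bx^{(t-1)})\big)$.
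\FOR{$s=1,\dots,S$}
\STATE $\bu^{(t),s}=\WI\big(\bu^{(t),s-1}-\eta\bv^{(t),s-1}\big)$.
\STATE Agent $i$ draws a uniform mini-batch $\mathcal Z_i$ of size $b$ from $\mathcal M_i$ and a coin $\lambda_i\sim\mathrm{Bernoulli}(p)$, and sets
\[
\bdelta_i^{(t),s}=\frac1{pb}\sum_{\bz\in\mathcal Z_i}\lambda_i\Big(\nabla\ell(\bu_i^{(t),s};\bz)-\nabla\ell(\bu_i^{(t),s-1};\bz)\Big).
\]
\STATE $\bv^{(t),s}=\WI\big(\bv^{(t),s-1}+\bdelta^{(t),s}\big)$.
\ENDFOR
\ENDFOR
\STATE \textbf{output:} $\xout=\bu_i^{(t),s}$, with $(i,t,s)$ uniform on $1\le i\le n$, $1\le t\le T$, $0\le s<S$.
\end{algorithmic}
\end{algorithm}

We call the rule in Algorithm~\ref{alg} \emph{agent-wise activation}. In \emph{sample-wise activation}, each of the $b$ summands has its own Bernoulli$(p)$ coin. The first rule is the one printed in \cite{LLC}, and the second is the one that its variance computation describes. They have the same expected cost, and they coincide if $p=1$ or $b=1$. We treat both at once by setting
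\[
\kappa:=\begin{cases}\max\{1,\,b(1-p)\}&\text{for agent-wise activation,}\\ 1&\text{for sample-wise activation.}\end{cases}
\]

\section{Performance Guarantees}\label{sec:main}

\subsection{Assumptions}

The two assumptions are those of \cite{LLC}.

\begin{assumption}[Lipschitz gradient]\label{as:smooth}
For every sample $\bz$, the map $\bx\mapsto\nabla\ell(\bx;\bz)$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}[Function boundedness]\label{as:bounded}
The infimum of $f$ over $\R^d$ is finite.
\end{assumption}

By Assumption~\ref{as:smooth}, the stacked maps $\nabla F$ and $\nabla f$ are $L$-Lipschitz in the norm $\|\cdot\|$.

\subsection{Main theorem}

Condition \eqref{eq:cond} in the following theorem is exactly the hypothesis of \cite[Theorem 1]{LLC}. The proof is in Appendix~\ref{app:thm}.

\begin{theorem}[First-order optimality]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:bounded} hold, and suppose that
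\begin{equation}\label{eq:cond}
\ai\le p\qquad\text{and}\qquad
\eta L\le\frac{(1-\ai)^3(1-\ao)}{10\big(1+\ai\ao\sqrt{npb}\big)\big(\sqrt{S/(npb)}+1\big)}.
\end{equation}
If activation is agent-wise and $b(1-p)>1$, suppose also that
\begin{equation}\label{eq:extra}
\eta L\sqrt{\frac{S(1-p)}{np}}\le\frac1{10}.
\end{equation}
Then, with $\Delta=\E f(\ol\bx^{(0)})-\inf f$,
\begin{equation}\label{eq:rate}
\E\|\nabla f(\xout)\|_2^2\le\frac{2\Delta}{\eta TS}.
\end{equation}
\end{theorem}

This gives the strict inequality \eqref{eq:orig} whenever $0<\Delta<\infty$. If $\Delta=0$, both sides of \eqref{eq:orig} vanish.

Multiplying out the denominator in \eqref{eq:cond} shows that it is at least $10\big(1+\ai\ao\sqrt S+\sqrt{S/(npb)}\big)$. The hypotheses of the theorem therefore imply
\begin{equation}\label{eq:weak}
\ai^2\le p,\qquad
\frac{\eta L\,(1+\ai\ao\sqrt S)}{(1-\ai)^2(1-\ao)}\le\frac1{10},\qquad
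\eta L\sqrt{\frac{\kappa S}{npb}}\le\frac1{10},
\end{equation}
where the last inequality is \eqref{eq:extra} when $\kappa>1$. We prove \eqref{eq:rate} under \eqref{eq:weak} alone, which gives the improvements in Table~\ref{tab:compare}. In particular, we recover the complexity bounds of \cite[Corollary 1]{LLC}; see Appendix~\ref{app:cor}.

\begin{corollary}[Complexity]\label{cor}
Let Assumptions~\ref{as:smooth} and~\ref{as:bounded} hold, let $\bW$ be symmetric, and mix with Chebyshev acceleration \cite{AS}. Choose $S=\lceil\sqrt{mn}\rceil$, $b=\lceil\sqrt{m/n}\rceil$, $p=\sqrt{m/n}/b$, $\eta=1/(100L)$, and
\[
\KI=\Big\lceil\frac{\log(4/p)}{\sqrt{1-\alpha}}\Big\rceil,\qquad
\KO=\Big\lceil\frac{\log(4\sqrt S)}{\sqrt{1-\alpha}}\Big\rceil .
\]
Under either activation rule, the expected IFO calls per agent and the communication rounds needed after initialization to reach $\E\|\nabla f(\xout)\|_2^2\le\epsilon$ are, respectively,
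\[
O\Big(m+\frac{\sqrt{m/n}\,L\Delta}{\epsilon}\Big)
\qquad\text{and}\qquad
O\bigg(\frac{\log(2+\sqrt{n/m})}{\sqrt{1-\alpha}}\Big(\sqrt{mn}+\frac{L\Delta}{\epsilon}\Big)\bigg).
\]
\end{corollary}

It remains to explain \eqref{eq:extra}. The variance computation in \cite[Appendix D.1]{LLC} drops the cross terms within a mini-batch. With a shared coin these terms do not vanish, and the next result, proved in Appendix~\ref{app:lower}, shows that they affect the conclusion.

\begin{proposition}[The extra condition cannot be dropped]\label{prop:lower}
Let $d=1$, $\ell(x;\bz)=x^2/2$ for all $\bz$, and $\ol x^{(0)}=1$, so that $L=1$ and $\Delta=1/2$. Run Algorithm~\ref{alg} on any network with agent-wise activation, $p<1$, $\eta\le1/10$ and $\eta S\ge4$. Then
\[
\E\|\nabla f(\xout)\|_2^2\ge\frac{\eta^2S(1-p)}{16\,np}\cdot\frac{\Delta}{\eta TS}.
\]
\end{proposition}

For example, fix any $n$ and any $p<1$, and take $\alpha=0$, $\eta=1/20$ and $m\ge b\ge S/(np)$. Then \eqref{eq:cond} holds for every $S$, but \eqref{eq:orig} fails for large $S$, whatever constant replaces $4$. More generally, in the range of the proposition, \eqref{eq:orig} fails once the left side of \eqref{eq:extra} reaches $8$. In that range \eqref{eq:extra} is thus necessary up to an absolute constant, which we have not tried to optimize.

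\section{Conclusions}\label{sec:concl}

Once errors are measured over the whole run, the convergence of DESTRESS follows from three contraction estimates, one variance bound and the descent inequality. The outer loop enters only as a forcing term for the inner tracker and as a reset of the sampling error. It would be interesting to know whether the factor $(1-\ai)^2$ in \eqref{eq:weak} can be improved.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

We assume only \eqref{eq:weak}, whose middle inequality gives $\eta L\le1/10$. By conditioning, we may take $\ol\bx^{(0)}$ to be deterministic. A run then has finitely many outcomes, so all norms below are finite.

Number the steps consecutively: for $k=(t-1)S+s$ with $0\le s<S$, write $\bu_k,\bv_k,\bdelta_k$ for $\bu^{(t),s},\bv^{(t),s},\bdelta^{(t),s}$, and put $\bu_{TS}:=\bu^{(T),S}$. For $0\le k<TS$ the algorithm reads
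\begin{equation}\label{eq:flat}
\bu_{k+1}=\WI(\bu_k-\eta\bv_k),\qquad
\bv_k=\begin{cases}\bs^{(t)}&\text{if }k=(t-1)S,\\ \WI(\bv_{k-1}+\bdelta_k)&\text{if }S\nmid k.\end{cases}
\end{equation}
In particular, $\ol\bu_{k+1}=\ol\bu_k-\eta\ol\bv_k$. Define $D,X,V\ge0$ by
\[
D^2:=\sum_{k=1}^{TS}\|\bu_k-\bu_{k-1}\|^2,\qquad
X^2:=\sum_{k=0}^{TS}\|\wt\bu_k\|^2,\qquad
V^2:=\sum_{k=0}^{TS-1}\|\ol\bv_k\|^2 .
\]
The next two lemmas, proved in Appendices~\ref{app:consensus} and~\ref{app:noise}, bound both sources of error by the movement $D$.

\begin{lemma}[Consensus error]\label{lem:consensus}
Under \eqref{eq:weak}, $X\le D/10$.
\end{lemma}

\begin{lemma}[Sampling error]\label{lem:noise}
Under \eqref{eq:weak}, the errors $\be_k:=\ol\bv_k-\ol{\nabla F(\bu_k)}$ satisfy $\big(\sum_{k<TS}\|\be_k\|^2\big)^{1/2}\le D/(10\eta)$.
\end{lemma}

Since $\bu_k-\bu_{k-1}=-\eta\ol\bv_{k-1}+\wt\bu_k-\wt\bu_{k-1}$, Lemma~\ref{lem:consensus} gives $D\le\eta V+2X\le\eta V+D/5$. Thus $D\le\frac54\eta V$.

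Both $\ol{\nabla F(\bu_k)}$ and $\nabla f(\bu_k)$ lie within $L\|\wt\bu_k\|$ of $\nabla f(\ol\bu_k)=\ol{\nabla F(\ol\bu_k)}$. Hence $\|\nabla f(\ol\bu_k)-\ol\bv_k\|$ and $\|\nabla f(\bu_k)-\ol\bv_k\|$ are both at most $r_k:=\|\be_k\|+2L\|\wt\bu_k\|$. By the two lemmas,
\begin{equation}\label{eq:rel}
\Big(\sum_{k<TS}r_k^2\Big)^{1/2}\le(1+2\eta L)\frac{D}{10\eta}\le\frac3{20}V .
\end{equation}

Smoothness gives $f(\ol\bu_{k+1})\le f(\ol\bu_k)-\eta\langle\nabla f(\ol\bu_k),\ol\bv_k\rangle+\frac{\eta^2L}2\|\ol\bv_k\|_2^2$. Take expectations, sum over $k$, and use Cauchy--Schwarz with \eqref{eq:rel}:
\[
\frac\Delta\eta\ge\sum_{k<TS}\big(\|\ol\bv_k\|^2-r_k\|\ol\bv_k\|\big)-\frac{\eta L}2V^2
\ge\Big(1-\frac3{20}-\frac1{20}\Big)V^2=\frac45V^2 .
\]
Finally, the definition of the output and \eqref{eq:rel} give
\[
TS\,\E\|\nabla f(\xout)\|_2^2=\sum_{k<TS}\|\nabla f(\bu_k)\|^2
\le\Big(V+\frac3{20}V\Big)^2\le\frac{529}{320}\cdot\frac\Delta\eta\le\frac{2\Delta}\eta ,
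\]
which is \eqref{eq:rate}.\qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Chebyshev acceleration replaces $\bW^K$ by $C_K(\bW/\alpha)/C_K(1/\alpha)$, where $C_K$ is the Chebyshev polynomial of degree $K$. (If $\alpha=0$, use $\bW$ itself.) This matrix has unit row and column sums. Its mixing rate is at most $1/C_K(1/\alpha)\le2e^{-K\sqrt{1-\alpha}}$, because $|C_K|\le1$ on $[-1,1]$ and $\operatorname{arccosh}(1/\alpha)=\operatorname{artanh}\sqrt{1-\alpha^2}\ge\sqrt{1-\alpha}$. So \eqref{eq:mix} holds with $\ai=p/2$ and $\ao=1/(2\sqrt S)$.

We have $b(1-p)=b-\sqrt{m/n}<1$, so $\kappa=1$. Moreover $S\le2npb$, $1+\ai\ao\sqrt S\le5/4$ and $(1-\ai)^2(1-\ao)\ge1/8$. Thus \eqref{eq:weak} holds with $\eta L=1/100$, and by \eqref{eq:rate} it suffices to take $T=1+\lfloor200L\Delta/(S\epsilon)\rfloor$. One outer loop costs $O(m+Spb)=O(m)$ expected IFO calls per agent and $2S\KI+\KO=O(S\KI)$ rounds. Multiplying by $T$ and using $1/p\le1+\sqrt{n/m}$ gives both bounds.\qed

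\section{Proof of Lemma~\ref{lem:consensus}}\label{app:consensus}

We use one observation three times. If finite nonnegative sequences satisfy $y_j\le\rho y_{j-1}+w_j$, where $\rho\ge0$ and the term preceding the first $y_j$ is zero, then the triangle inequality gives $\|y\|_2\le\rho\|y\|_2+\|w\|_2$. That is,
\begin{equation}\label{eq:gain}
(1-\rho)\|y\|_2\le\|w\|_2 .
\end{equation}
Let $Y^2:=\sum_{k<TS}\|\wt\bv_k\|^2$ and $Z^2:=\sum_{t=1}^T\|\wt\bs^{(t)}\|^2$.

\paragraph{Iterates.}
We have $\wt\bu_0=\bm0$, and \eqref{eq:mix} and \eqref{eq:flat} give $\|\wt\bu_k\|\le\ai\|\wt\bu_{k-1}\|+\ai\eta\|\wt\bv_{k-1}\|$. By \eqref{eq:gain},
\[
(1-\ai)X\le\ai\eta\,Y .
\]

\paragraph{Inner tracker.}
If $S\nmid k$, then $\|\wt\bv_k\|\le\ai\|\wt\bv_{k-1}\|+\ai\|\bdelta_k\|$, and $\|\bdelta_k\|\le(L/p)\|\bu_k-\bu_{k-1}\|$ by Assumption~\ref{as:smooth}. If $k=(t-1)S$, then $\|\wt\bv_k\|=\|\wt\bs^{(t)}\|$, and we take this as the forcing term $w_k$. By \eqref{eq:gain},
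\[
(1-\ai)Y\le\frac{\ai L}{p}D+Z .
\]

\paragraph{Outer tracker.}
We have $\wt\bs^{(0)}=\bm0$ and $\|\wt\bs^{(t)}\|\le\ao\|\wt\bs^{(t-1)}\|+\ao L\|\bx^{(t)}-\bx^{(t-1)}\|$. Here $\bx^{(1)}=\bx^{(0)}$, and for $t\ge2$ the difference $\bx^{(t)}-\bx^{(t-1)}$ is the sum of the $S$ increments $\bu_k-\bu_{k-1}$ of loop $t-1$. So $\sum_t\|\bx^{(t)}-\bx^{(t-1)}\|^2\le SD^2$ by Cauchy--Schwarz. By \eqref{eq:gain},
\[
(1-\ao)Z\le\ao L\sqrt S\,D .
\]

Chaining the three bounds and using the first two parts of \eqref{eq:weak}, we obtain
\[
X\le\frac{\eta L}{(1-\ai)^2}\Big(\frac{\ai^2}{p}+\frac{\ai\ao\sqrt S}{1-\ao}\Big)D\le\frac D{10},
\]
as claimed.\qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Mixing preserves averages, so $\ol\bs^{(t)}=\ol{\nabla F(\bx^{(t)})}$ by induction on $t$. Thus $\be_k=\bm0$ when $S\mid k$. For every other $k$,
\[
\be_k=\be_{k-1}+\frac1n\sum_{i=1}^n(\bdelta_{k,i}-\bmu_i),\qquad
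\bmu_i:=\nabla f_i(\bu_{k,i})-\nabla f_i(\bu_{k-1,i}).
\]
Let $\E_k$ denote expectation given all draws made before those in $\bdelta_k$. These earlier draws determine $\bu_k$, $\bu_{k-1}$ and $\be_{k-1}$. Given them, the $n$ summands are independent and centered.

Write $\bdelta_{k,i}=\frac1{pb}\sum_{j=1}^b\lambda_j\bq_j$, where $\lambda_j$ is the coin applied to the $j$th sampled gradient difference $\bq_j$. Each $\bq_j$ has mean $\bmu_i$ and length at most $M_i:=L\|\bu_{k,i}-\bu_{k-1,i}\|_2$. For $j\ne l$ we have $\E_k\langle\bq_j,\bq_l\rangle\le\|\bmu_i\|_2^2$: equality holds with replacement, and sampling without replacement subtracts $\E_k\|\bq_1-\bmu_i\|_2^2/(m-1)$. Also $\E[\lambda_j\lambda_l]=\gamma$, where $\gamma=p^2$ for sample-wise and $\gamma=p$ for agent-wise activation. Expanding the square,
\[
\E_k\|\bdelta_{k,i}-\bmu_i\|_2^2\le\frac{M_i^2}{pb}+\Big(\frac{(b-1)\gamma}{bp^2}-1\Big)\|\bmu_i\|_2^2\le\frac{\kappa M_i^2}{pb}.
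\]
The last step holds because $\|\bmu_i\|_2\le M_i$, and the bracket equals $-\frac1b$ or $\frac{b(1-p)-1}{pb}$, so it is at most $\frac{\kappa-1}{pb}$. It follows that
\[
\|\be_k\|^2\le\|\be_{k-1}\|^2+\frac{\kappa L^2}{npb}\|\bu_k-\bu_{k-1}\|^2 .
\]
The error returns to zero every $S$ steps, so each increment contributes to at most $S$ of the terms $\|\be_k\|^2$. Therefore $\sum_{k<TS}\|\be_k\|^2\le\frac{\kappa SL^2}{npb}D^2$, which is at most $D^2/(10\eta)^2$ by the last part of \eqref{eq:weak}.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We keep the notation above and consider only the first outer loop. Put $q:=1-\eta$ and $\nu:=(1-p)/(np)$, and let $\lambda_{k,i}$ be the coin of agent $i$ at step $k$. Then $\ol v_0=1$ and, for $1\le k<S$,
\[
\ol u_k=1-\eta\sum_{l<k}\ol v_l,\qquad
\ol v_k=\ol v_{k-1}+\frac1{np}\sum_{i=1}^n\lambda_{k,i}(u_{k,i}-u_{k-1,i}).
\]
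The variables $\xi_k:=\frac1{np}\sum_i(\lambda_{k,i}-p)$ are independent and centered, with variance $\nu$. Since $\ol u_k-\ol u_{k-1}=-\eta\ol v_{k-1}$, we have
\[
\E_k[\ol v_k]=q\,\ol v_{k-1},\qquad \E_k[\xi_k\ol v_k]=-\nu\eta\,\ol v_{k-1}.
\]
Hence $\E[\xi_j\ol v_l]$ equals $-\nu\eta q^{l-1}$ for $l\ge j$ and vanishes for $l<j$. Summing over $l$ gives $\E[\xi_j\ol u_k]=\nu\eta(q^{j-1}-q^{k-1})$ for $1\le j<k$. By Bessel's inequality,
\[
\E[\ol u_k^2]\ge\nu\eta^2\sum_{j=1}^{k-1}(q^{j-1}-q^{k-1})^2 .
\]

At least $S/2$ integers $k$ satisfy $(S-1)/2\le k<S$. For each of them $\eta(k-1)\ge1.85$, so $q^{k-1}\le e^{-1.85}<1/4$. For $1\le j\le\lceil1/(4\eta)\rceil$ we have $q^{j-1}\ge1-\eta(j-1)\ge3/4$, and in particular $j<k$. Keeping only these $j$ gives $\E[\ol u_k^2]\ge\nu\eta/16$. Since $\nabla f(x)=x$ and $\Delta=1/2$,
\[
TS\,\E\|\nabla f(\xout)\|_2^2\ge\sum_{k<S}\E[\ol u_k^2]\ge\frac{S\nu\eta}{32}=\frac{\eta^2S\nu}{16}\cdot\frac\Delta\eta ,
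\]
which is the claim.\qed

\end{document}
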